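\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Stability of Covariance Tensor Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\'iaz Mart\'inez, M\'emoli and Mio proved that the multiscale covariance
tensor field (CTF) of a probability measure is $W_1$-stable for smooth kernels,
and $W_\infty$-stable for the truncation kernel under density and support
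bounds. We replace these results by a two-sided estimate, with absolute
constants, that holds for every kernel of their class, every probability measure
and every Wasserstein distance $W_p$. It yields a necessary and sufficient
condition on the kernel for Lipschitz stability at measures of bounded density.
We then show that the kernel needs no regularity at all when fields are compared
in $L^2$. If $d\geq4$ and one of two measures on $\R^d$ has bounded density,
every square-integrable CTF is Lipschitz stable with respect to $W_{d/(d-1)}$.
We find the optimal kernel-independent H\"older exponent for all $d\geq2$ and
all $p$. We also find it for measures of lower dimension in a sufficiently
high-dimensional space, with constants independent of $d$.
\end{abstract}

\section{Introduction}

Local second moments are a standard means of reading dimension, tangent
directions and curvature from data. Such readings can be trusted only to the
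extent that they survive perturbations of the data. D\'iaz Mart\'inez, M\'emoli
and Mio \cite{DMM} studied this question for the covariance tensor field
\[
\Sigma_\alpha(x,\sigma)=\int (y-x)\otimes(y-x)\,K(x,y,\sigma)\,\alpha(dy)
\]
of a probability measure $\alpha$ on $\R^d$, where $K$ is a radial kernel of
width $\sigma$. Their main result \cite[Theorem 1]{DMM} bounds the uniform
distance between $\Sigma_\alpha(\cdot,\sigma)$ and $\Sigma_\beta(\cdot,\sigma)$
by a multiple of $W_1(\alpha,\beta)$, provided that the kernel is differentiable
and its derivative decays. A separate argument \cite[Theorem 3]{DMM} treats the
indicator of a ball. It uses $W_\infty$, a bound on the density of $\alpha$ and a
bound on the supports. These theorems leave open which kernels are stable, for
which Wasserstein distances, and what remains of stability when the kernel is
merely measurable. We address these three questions.

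Several authors have since studied the stability of local covariance. Jin et al.\
\cite{JMSW} use the $W_\infty$ bound in their analysis of the Wasserstein
transform. Tinarrage \cite{Tin} and Ennes and Tinarrage \cite{ET} obtain bounds
with H\"older exponent $1/2$ for normalized covariance in a ball. Lim et al.\
\cite{LON} control covariance by the Wasserstein distance between measures that
have already been localized.

Related inequalities are known for scalar test functions. If both measures have
bounded density, Loeper's argument \cite{Loe} handles Sobolev functions. If one
measure is arbitrary, Steinerberger \cite{Ste} conjectured and Santambrogio
\cite{San} proved a $W_\infty$ bound for functions with gradient in the Lorentz
space $L^{d,1}$, a condition that excludes jumps. In robust optimization, the
largest expectation over a Wasserstein ball is given by a duality formula
\cite{BM}, and for regular functions its first-order term is a norm of the
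gradient \cite{BDOW,GCK}. The $L^2$ distance between two CTFs is a maximum mean
discrepancy. Vayer and Gribonval \cite{VG} characterize the discrepancies that
are Lipschitz in $W_p$ for all pairs of measures. For CTFs, their condition asks
for a square-integrable derivative, and it fails for the indicator of a ball.

\paragraph{Contributions and Organization of the paper}
Section \ref{S:ctf} fixes notation. Section \ref{S:uniform} concerns the uniform
norm. Theorem \ref{T:general} estimates the modulus of continuity of the CTF at
an arbitrary measure from above and below, with no smoothness, density or moment
hypothesis. Theorem \ref{T:lip} characterizes, for each $p\in[1,\infty]$, the
kernels that are Lipschitz stable in $W_p$ at measures of bounded density. The
two stability theorems of \cite{DMM} are instances of the endpoints $p=1$ and
$p=\infty$. In Section \ref{S:rough}, we use the curvature of spheres to prove
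$L^2$ stability for measurable kernels (Theorems \ref{T:density} and
\ref{T:singular}), and we show that the exponents are optimal. In all of these
results the second measure is arbitrary, so it may be a finite data set. Section
\ref{S:end} records what is left open.

\section{Covariance Tensor Fields}\label{S:ctf}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $B(y,\delta)$ for a closed ball,
$\nu_d$ for the volume of the unit ball and $\omega_{d-1}=d\nu_d$. Tensors are
identified with $d\times d$ matrices. The Frobenius norm $\|X\|$ and the trace
norm $\|X\|_*$ satisfy
\[
\max\{\|X\|,|\tr X|\}\leq\|X\|_*\leq\sqrt d\,\|X\|.
\]
Upper bounds in trace norm therefore apply to the Frobenius norm, which is the
one used in \cite{DMM}. The $L^2$ norm $\|\cdot\|_2$ of a tensor field is taken
with the Frobenius norm and Lebesgue measure.

Let $\cP$ be the set of Borel probability measures on $\R^d$, and let
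$\cP^\lambda$ consist of those with density at most $\lambda$. For
$p\in[1,\infty]$, the distance $W_p(\alpha,\beta)\in[0,\infty]$ is the minimum of
the $L^p(\mu)$ norm of $|z-y|$ over all couplings $\mu(dy\times dz)$ of $\alpha$
and $\beta$. Throughout, $1/p+1/q=1$. If $Y,Z\colon(0,1)\to\R$ are the quantile
functions of probability measures $\rho,\rho'$ on the line, then
\begin{equation}\label{E:quantile}
W_p(\rho,\rho')=\|Z-Y\|_{L^p(0,1)}.
\end{equation}
See \cite[Chapter 2]{SanBook}; the case $p=\infty$ follows by letting
$p\to\infty$.

\subsection{Kernels and Their Profiles}

The class of kernels is that of \cite[Definition 2]{DMM}.

\begin{definition}\label{D:kernel}
Let $f\colon[0,\infty)\to[0,\infty)$ be a Borel function with $\sup f=1$ and
$C_f=\sup_r rf(r)<\infty$, such that
$N_\sigma=\int_{\R^d}f(|z|^2/\sigma^2)\,dz$ is positive and finite. The associated
\emph{kernel} is $K(x,y,\sigma)=f(|y-x|^2/\sigma^2)/N_\sigma$. Its \emph{profile}
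at scale $\sigma>0$ is
\[
g(r)=r^2f(r^2/\sigma^2)/N_\sigma,\qquad r\geq0.
\]
\end{definition}

We fix an arbitrary scale and write $\Sigma_\alpha(x)$ for
$\Sigma_\alpha(x,\sigma)$. Let $P_z$ be the orthogonal projection onto the line
spanned by $z$, and let $P_0$ be any orthogonal projection of rank one. Then
\[
\Sigma_\alpha=Q*\alpha,\qquad Q(z)=g(|z|)P_z,\qquad \tr Q(z)=\|Q(z)\|=g(|z|).
\]
Every profile is bounded and continuous at $0$. Since $rf(r)^2\leq C_f$, it also
satisfies
\[
A:=\sup_{r>0}\frac{g(r)}r\leq\frac{\sigma\sqrt{C_f}}{N_\sigma}<\infty .
\]

\section{Uniform Stability}\label{S:uniform}

\subsection{General Kernels}

Fix $\alpha\in\cP$, $x\in\R^d$ and $p\in[1,\infty]$. Let $\rho$ be the law of
$|y-x|$ under $\alpha$.

\begin{definition}
A \emph{packing} is a finite, possibly empty, family of pairwise disjoint
intervals $I_j=[a_j,b_j]\subset[0,\infty)$ of lengths $|I_j|>0$, with weights
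$0<m_j\leq\rho(I_j)$. Its \emph{gain} is $\sum_jm_j|g(b_j)-g(a_j)|$. Its
\emph{cost} is $(\sum_jm_j|I_j|^p)^{1/p}$, or $\max_j|I_j|$ if $p=\infty$. We
denote by $\Theta(\eta)$ the supremum of the gains of the packings of cost at
most $\eta$.
\end{definition}

\begin{theorem}[Stability for General Kernels]\label{T:general}
For every kernel, every $\alpha\in\cP$, $x\in\R^d$, $p\in[1,\infty]$ and
$\eta>0$,
\[
\tfrac12\,\Theta(\eta)\ \leq\ \sup_{\beta\,:\,W_p(\alpha,\beta)\leq\eta}
\|\Sigma_\alpha(x)-\Sigma_\beta(x)\|_*\ \leq\ 28\,\Theta(2\eta)+2A\eta .
\]
\end{theorem}

In particular, for $0<\theta\leq1$, the supremum is $O(\eta^\theta)$ as
$\eta\to0$ if and only if $\Theta(\eta)$ is. A packing describes a perturbation
that pushes mass in disjoint spherical shells to their boundaries, and the
theorem says that it is enough to test these perturbations. The main step is a
covering argument on the line.

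\begin{lemma}\label{L:line}
If $\rho'$ is a probability measure on $[0,\infty)$ and
$W_p(\rho,\rho')\leq\eta$, then
$\left|\int g\,d\rho'-\int g\,d\rho\right|\leq14\,\Theta(2\eta)$.
\end{lemma}

\begin{proof}
Let $Y,Z$ be as in \eqref{E:quantile}. For $\varepsilon>0$, let $U$ be the set of
$u\in(0,1)$ such that $Y(u)+\varepsilon\leq Z(u)$ and
$|Y(u)|,|Z(u)|\leq1/\varepsilon$. We partition $U$ greedily. Put $U^{(1)}=U$ and,
as long as $U^{(k)}\neq\emptyset$, put
\[
c_k=\inf_{U^{(k)}}Z,\qquad U_k=\{u\in U^{(k)}:Y(u)\leq c_k\},\qquad
U^{(k+1)}=U^{(k)}\setminus U_k .
\]
On $U^{(k+1)}$ we have $Y>c_k$. Hence $c_{k+1}\geq c_k+\varepsilon$, and the
process stops after some number $n$ of steps. Since $Y$ is nondecreasing, $U_k$
lies to the left of $U^{(k+1)}$. Since $Z$ is nondecreasing too, we get
\begin{equation}\label{E:chain}
c_{k-1}<Y(u)\leq c_k\leq Z(u)\leq c_{k+1}\qquad(u\in U_k),
\end{equation}
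where $c_0=-\infty$ and $c_{n+1}=\infty$.

Let $2m_k$ be the Lebesgue measure of $U_k$, and ignore the indices with $m_k=0$.
Split $U_k$ into a lower and an upper half of measure $m_k$ each. Let $u_k(w)$
and $u_k'(w)$, $0<w<1$, be the quantile functions of the uniform distributions on
these halves. For almost every $w$, both points belong to $U_k$ and
$u_k'(w)-u_k(w)\geq m_k$. Let $y_k,z_k$ be the values of $Y,Z$ at $u_k(w)$, and
$y_k',z_k'$ their values at $u_k'(w)$. By \eqref{E:chain},
$y_k\leq y_k'\leq z_k\leq z_k'$. Each of the intervals
\[
[y_k,y_k'],\qquad[y_k,z_k],\qquad[y_k,z_k']
\]
contains $Y([u_k(w),u_k'(w)])$, so its $\rho$-measure is at least $m_k$. Each lies
in $(c_{k-1},c_{k+1}]$ and has length at most $(z_k-y_k)+(z_k'-y_k')$.

Give these intervals the weight $m_k$, omit the degenerate ones, and sort them by
their type and by the parity of $k$. This produces six packings for almost every
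$w$. By the triangle inequality, their total gain is at least
\[
\sum_km_k\big(|g(z_k)-g(y_k)|+|g(z_k')-g(y_k')|\big),
\]
and the integral of this expression in $w$ is $\int_U|g(Z)-g(Y)|$.

Suppose $p<\infty$. The sum of the $p$th powers of the six costs has integral at
most $3\cdot2^{p-1}\int_U|Z-Y|^p$. A packing of cost $c$ has gain at most
$\Theta(2\eta)(1+(c/2\eta)^p)$, because for $c>2\eta$ we may multiply its weights
by $(2\eta/c)^p$. Therefore
\[
\int_U|g(Z)-g(Y)|\leq\Theta(2\eta)\Big(6+\frac{3}{2\eta^p}\int_U|Z-Y|^p\Big).
\]
If $p=\infty$, each cost is at most $2\eta$ for almost every $w$, and the bound
is $6\,\Theta(2\eta)$. Letting $\varepsilon\to0$, we may replace $U$ by
$\{Z>Y\}$. Reversing the orientations of $(0,1)$ and of the line gives the same
estimate on $\{Z<Y\}$. The lemma follows by adding the two and using
\eqref{E:quantile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
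Translate so that $x=0$. Let $W_p(\alpha,\beta)\leq\eta$ and let $\mu$ be an
optimal coupling. Consider the random variable on $(\R^d\times\R^d,\mu)$ that
equals $|z|$ when $g(|z|)>g(|y|)$ and equals $|y|$ otherwise. Its law $\rho'$
satisfies $W_p(\rho,\rho')\leq\eta$, so Lemma \ref{L:line} gives
$\int(g(|z|)-g(|y|))_+\,d\mu\leq14\,\Theta(2\eta)$. The negative part is treated
in the same way. Thus,
\begin{equation}\label{E:radial}
\int\big|g(|z|)-g(|y|)\big|\,d\mu\leq28\,\Theta(2\eta).
\end{equation}
Now write
\[
Q(z)-Q(y)=\big(g(|z|)-g(|y|)\big)P_z+g(|y|)(P_z-P_y).
\]
If $\phi$ is the angle between the ranges of $P_y$ and $P_z$, then
$\|P_z-P_y\|_*=2\sin\phi$ and $|y|\sin\phi\leq|z-y|$. So the last term has trace
norm at most $2A|z-y|$. Integrating and using \eqref{E:radial}, we obtain the
upper bound.

For the lower bound, take a packing of cost at most $\eta$. For each $j$, take
the fraction $m_j/\rho(I_j)$ of the restriction of $\alpha$ to the shell
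$\{|y|\in I_j\}$. Move it radially to the endpoint of $I_j$ at which $g$ is
larger; mass at the origin is moved in any fixed direction. Call the resulting
measure $\beta^+$, and define $\beta^-$ using the other endpoints. Then
$W_p(\alpha,\beta^\pm)\leq\eta$, and
$\tr\Sigma_{\beta^+}(0)-\tr\Sigma_{\beta^-}(0)$ equals the gain. One of these two
traces must differ from $\tr\Sigma_\alpha(0)$ by at least half of the gain.
\end{proof}

\begin{remark}\label{R:smooth}
For every $\alpha$ and $x$, we have $\Theta(\eta)\leq\Lip(g)\,\eta$. If $f$ is
differentiable and $r^{3/2}|f'(r)|\leq A_1$, then
$\Lip(g)\leq2\sigma(A_1+\sqrt{C_f})/N_\sigma$. Taking $p=1$, we recover
\cite[Theorem 1]{DMM}, including its dependence on $\sigma$.
\end{remark}

\subsection{Lipschitz Stable Kernels}

Let $L_{p,\lambda}\in[0,\infty]$ be the least constant such that
\[
\sup_{x\in\R^d}\|\Sigma_\alpha(x)-\Sigma_\beta(x)\|_*\leq
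L_{p,\lambda}\,W_p(\alpha,\beta)
\qquad\text{for all }\alpha\in\cP^\lambda,\ \beta\in\cP .
\]
We estimate it by a weighted form of the variation of F.\ Riesz. Let
$h\colon(0,\infty)\to\R$ and $q<\infty$. For a finite set
$\pi=\{r_0<\dots<r_n\}\subset(0,\infty)$, put $I_j=[r_{j-1},r_j]$,
$w_j=\omega_{d-1}r_{j-1}^{d-1}|I_j|$ and
\[
\Var_q(h;\pi)=\Big(\sum_jw_j\,\frac{|h(r_j)-h(r_{j-1})|^q}{|I_j|^q}\Big)^{1/q},
\qquad \Var_q(h)=\sup_\pi\Var_q(h;\pi).
\]
By Jensen's inequality, $\Var_q(h;\pi)$ does not decrease when points are added
to $\pi$. Set $\Var_\infty(h)=\Lip(h)$. For $1<q<\infty$, Riesz's theorem
\cite{Rie} shows that $\Var_q(h)$ is finite exactly when $h$ is locally
absolutely continuous and $z\mapsto h'(|z|)$ lies in $L^q(\R^d)$, and that it
then equals the norm of this function. For $q=1$, it is the weighted pointwise
variation $\omega_{d-1}\int r^{d-1}|dh|$. Finally, define the $K$-functional
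\[
S_{q,\lambda}(g)=\inf\big\{\Lip(g_0)+\lambda^{1/q}\Var_q(g_1)\ :\
g=g_0+g_1\text{ on }(0,\infty)\big\}.
\]

\begin{theorem}[Characterization of Lipschitz Stability]\label{T:lip}
For every kernel, every $p\in[1,\infty]$ and every $\lambda>0$,
\[
\tfrac18\,S_{q,\lambda}(g)\leq L_{p,\lambda}\leq160\,\big(S_{q,\lambda}(g)+dA\big).
\]
Hence $L_{p,\lambda}$ is finite if and only if $g$ is the sum of a Lipschitz
function and a function $g_1$ with $\Var_q(g_1)<\infty$.
\end{theorem}

\begin{proof}
For $p=1$ we have $S_{\infty,\lambda}(g)=\Lip(g)$, and the upper bound follows
from Theorem \ref{T:general} and Remark \ref{R:smooth}. Suppose $p>1$. Let
$\alpha\in\cP^\lambda$, $x\in\R^d$ and $g=g_0+g_1$, and consider a packing of cost
at most $\eta$. Since $\sum m_j\leq1$, we have $\sum m_j|I_j|\leq\eta$.

If $b_j>(1+1/d)a_j$, then $|g(b_j)-g(a_j)|\leq Ab_j\leq(d+1)A|I_j|$. These
intervals contribute at most $(d+1)A\eta$ to the gain. For the other intervals,
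\[
m_j\leq\lambda\omega_{d-1}b_j^{d-1}|I_j|\leq e\lambda\,\omega_{d-1}a_j^{d-1}|I_j|.
\]
By H\"older's inequality, they contribute at most
$\big(\Lip(g_0)+(e\lambda)^{1/q}\Var_q(g_1)\big)\eta$. Thus
$\Theta(\eta)\leq(eS_{q,\lambda}(g)+(d+1)A)\eta$, and Theorem \ref{T:general}
gives the upper bound.

For the lower bound, assume that $L=L_{p,\lambda}$ is finite. By Theorem
\ref{T:general}, $\Theta(\eta)\leq2L\eta$ for every $\alpha\in\cP^\lambda$. If
$p=1$, packings with one interval give $\Lip(g)\leq2L$. Suppose $p>1$. Fix $\pi$
and let $\kappa_j=|g(r_j)-g(r_{j-1})|/|I_j|$. We claim that
\begin{equation}\label{E:claim}
G:=\sum_jm_j\kappa_j^q\leq(4L)^q\qquad\text{whenever}\quad
0\leq m_j\leq\lambda w_j,\quad\sum_jm_j\leq1 .
\end{equation}
Discard the indices with $m_j\kappa_j=0$, and assume that some remain. Choose a
rotation invariant $\alpha\in\cP^\lambda$ for which the law of $|y|$ has density
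$m_j/|I_j|$ on each $I_j$, any remaining mass being placed far away. For
$\varepsilon>0$, cut $I_j$ into
$n_j=\lceil|I_j|/(\varepsilon\kappa_j^{q-1})\rceil$ intervals of equal length
$\delta_j$, and give each the weight $m_j/n_j$. Then
$\delta_j\leq\varepsilon\kappa_j^{q-1}$, and
$\delta_j/\varepsilon\to\kappa_j^{q-1}$ as $\varepsilon\to0$. Taking the small
intervals alternately, we form two packings, each of cost at most
$\varepsilon G^{1/p}$. Their total gain is at least $\sum m_j\kappa_j\delta_j$,
so
\[
\sum_jm_j\kappa_j\delta_j\leq2\,\Theta(\varepsilon G^{1/p})
\leq4L\varepsilon G^{1/p}.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{E:claim}.

Call $I_j$ \emph{steep} if $\kappa_j>4L$. The sum of $\lambda w_j$ over the steep
intervals is less than $1$. Otherwise, weights of total mass $1$ on them would
violate \eqref{E:claim}. So \eqref{E:claim} applies with $m_j=\lambda w_j$ on the
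steep intervals and $m_j=0$ on the others. Let $h_\pi$ be the continuous function
with $h_\pi(1)=0$ that is affine, with the same increment as $g$, on each $I_j$
that is not steep, and has slope zero elsewhere. Then
\[
\Lip(h_\pi)\leq4L,\qquad
\lambda^{1/q}\Var_q(g-h_\pi;\pi')\leq4L\quad\text{for all }\pi'\subset\pi .
\]
Direct the sets $\pi$ by inclusion. By compactness, a subnet of $(h_\pi)$
converges pointwise to a $4L$-Lipschitz function $g_0$. Passing to the limit for
each fixed $\pi'$ gives $\lambda^{1/q}\Var_q(g-g_0)\leq4L$. Hence
$S_{q,\lambda}(g)\leq8L$.
\end{proof}

\begin{example}
Let $f(r)=(1-r)_+^b$ with $0<b<1$. Neither stability theorem of \cite{DMM}
applies to this kernel. As $r\uparrow\sigma$, $|g'(r)|$ is of order
$(\sigma-r)^{b-1}$. Thus $L_{p,\lambda}<\infty$ if and only if $p>1/b$.
\end{example}

\begin{example}[The truncation kernel]
Let $f$ be the indicator of $[0,1]$. Then $A=\sigma^{1-d}/\nu_d$ and
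$\Var_1(g)\leq(d+2)\sigma$, so
\[
L_{\infty,\lambda}\leq160\big((d+2)\lambda\sigma+d\sigma^{1-d}/\nu_d\big).
\]
This bound does not involve the supports. It implies \cite[Theorem 3]{DMM},
because $\lambda\nu_dc^d\geq1$ if the support of $\alpha$ has diameter at most
$c$.

For $p<\infty$, the jump of $g$ makes $L_{p,\lambda}$ infinite, and Theorem
\ref{T:general} supplies the correct modulus. The profile is a $2A$-Lipschitz
function minus $\sigma A\,\mathbf 1_{(\sigma,\infty)}$, and at most one interval
of a packing contains $\sigma$. Hence
\[
\Big|\Theta(\eta)-\sigma A\sup_{0\leq a\leq\sigma<b}
\min\Big\{\rho([a,b]),\frac{\eta^p}{(b-a)^p}\Big\}\Big|\leq2A\eta .
\]
For $\alpha\in\cP^\lambda$, the modulus is therefore $O(\eta^{p/(p+1)})$ as
$\eta\to0$, uniformly in $x$. It has exactly this order if the density of $\rho$
is bounded below near $\sigma$.
\end{example}

\section{Stability without Smoothness}\label{S:rough}

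The perturbations that give the lower bounds of Section \ref{S:uniform} are
adapted to spheres with one particular center. We now show that no perturbation
can do comparable damage at most centers. The only assumption on the kernel in
this section is $\|Q\|_2<\infty$, which says that the CTF of a point mass is
square integrable. It holds, for instance, for every $f$ in Definition
\ref{D:kernel} with bounded support. For $p=\infty$, an expression $ps/(p+s)$ is
read as $s$.

\subsection{Measures of Bounded Density}

\begin{theorem}[Stability for Measurable Kernels]\label{T:density}
Let $d\geq2$, $p\in[1,\infty]$ and
\[
\theta=\min\Big\{1,\ \frac{pd}{p+d},\ \frac{d(d-1)}{2(d+1)}\Big\}.
\]
There is a constant $C$, depending only on $d$, such that
\[
\|\Sigma_\alpha-\Sigma_\beta\|_2\leq
C\,\|Q\|_2\,\big(\lambda^{1/d}\,W_p(\alpha,\beta)\big)^\theta
\]
for every kernel with $\|Q\|_2<\infty$, every $\alpha\in\cP^\lambda$ and every
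$\beta\in\cP$.
\end{theorem}

The exponent is $1/3$ for $d=2$ and $3/4$ for $d=3$. For $d\geq4$, it is
$d/(d+1)$ when $p=1$, and it equals $1$ as soon as $p\geq d/(d-1)$.

The proof uses two lemmas. For a finite signed measure $\zeta$, let
$\widehat\zeta(\xi)=\int e^{-i\langle\xi,y\rangle}\zeta(dy)$. With $du$ the
uniform probability measure on the sphere, define
\[
[\zeta]_R=\Big(\int_{\Sph^{d-1}}|\widehat\zeta(Ru)|^2\,du\Big)^{1/2},\qquad
D(\alpha,\beta)=\sup_{R>0}\,[\alpha-\beta]_R .
\]

\begin{lemma}\label{L:reduce}
If $\|Q\|_2<\infty$, then
$\|\Sigma_\alpha-\Sigma_\beta\|_2\leq\|Q\|_2\,D(\alpha,\beta)$. Conversely, if
$\|\Sigma_\alpha-\Sigma_\beta\|_2\leq M\|Q\|_2$ for every $f$ of bounded support,
then $D(\alpha,\beta)\leq\sqrt{2d}\,M$.
\end{lemma}

\begin{proof}
For orthogonal $O$ we have $Q(Oz)=OQ(z)O^T$, so $\|\widehat Q(\xi)\|$ depends only
on $|\xi|$. The first claim is then Plancherel's theorem in polar coordinates.

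Let $h$ be a bounded, real, radial Borel function with compact support in
$\R^d\setminus\{0\}$. Each of its parts $h_\pm$ is either null or a multiple of
$\tr Q$ for some $f$ of bounded support. Hence
\[
\|h*(\alpha-\beta)\|_2\leq\sqrt d\,M(\|h_+\|_2+\|h_-\|_2)\leq\sqrt{2d}\,M\|h\|_2 .
\]
By density, this holds for all real radial $h\in L^2$. Take for $\widehat h$ the
indicator of $\{R\leq|\xi|\leq R+\varepsilon\}$ and let $\varepsilon\to0$.
\end{proof}

The Stein--Tomas theorem \cite[Chapter IX]{Stein} states that
$\|\widehat h\|_{L^2(\Sph^{d-1})}\leq C\|h\|_{L^a(\R^d)}$ for $d\geq2$ and
$1\leq a\leq2(d+1)/(d+3)$, with $C$ depending only on $d$. We need its standard
discrete form.

\begin{lemma}\label{L:ST}
Let $d\geq2$, $1\leq a\leq2(d+1)/(d+3)$ and $R>0$. If $J$ ranges over a grid of
half-open cubes of side $1/R$, then
$[\zeta]_R\leq C\big(\sum_J|\zeta|(J)^a\big)^{1/a}$, with $C$ depending only on
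$d$.
\end{lemma}

\begin{proof}
By dilation, assume $R=1$. Fix a Schwartz function $\psi$ with $\widehat\psi=1$ on
$\Sph^{d-1}$, and let $x_J$ be the center of $J$. Then
$|\psi*\zeta(x)|\leq C\sum_J|\zeta|(J)(1+|x-x_J|)^{-d-1}$. Young's inequality on
$\mathbb Z^d$ gives $\|\psi*\zeta\|_{L^a}\leq C(\sum_J|\zeta|(J)^a)^{1/a}$. Apply
the Stein--Tomas theorem to $\psi*\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:density}]
By Lemma \ref{L:reduce}, it suffices to bound $D(\alpha,\beta)$. This quantity is
invariant under dilations, so we may assume $\lambda=1$. Define $r$ and $a$ by
\[
\frac1r=\frac1\theta-\frac1d,\qquad a=\frac r\theta=1+\frac rd .
\]
The three upper bounds on $\theta$ give, respectively, $r\leq a$, $r\leq p$ and
$a\leq2(d+1)/(d+3)$. In particular, $r\leq2$. Let $\mu$ be an optimal coupling,
$t=|z-y|$ and $E=\int t^r\,d\mu$. Since $E^{1/a}\leq W_p(\alpha,\beta)^\theta$, it
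is enough to prove that
\begin{equation}\label{E:goal}
[\alpha-\beta]_R\leq CE^{1/a}\qquad\text{for every }R>0 .
\end{equation}
Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to $\{t>1/R\}$ and
$\{t\leq1/R\}$.

\emph{Long displacements.} Let $\zeta$ be either marginal of $\mu_1$. For a cube
$J$ of the grid, let $\mu_J$ be the restriction of $\mu_1$ to the pairs whose
corresponding coordinate lies in $J$. If such a pair has $t\leq\tau$, then
$\tau>1/R$, and $y$ is within $(1+\sqrt d)\tau$ of the center of $J$. The density
bound on $\alpha$ thus gives $\mu_J\{t\leq\tau\}\leq C_0\tau^d$ for all $\tau>0$,
where $C_0=\nu_d(1+\sqrt d)^d$. Choosing $\tau$ with $C_0\tau^d=\zeta(J)/2$, we
find
\[
\int t^r\,d\mu_J\geq\frac{\zeta(J)}2\Big(\frac{\zeta(J)}{2C_0}\Big)^{r/d}.
\]
Summing over $J$ gives $\sum_J\zeta(J)^a\leq CE$. By Lemma \ref{L:ST}, both
marginals of $\mu_1$ satisfy $[\zeta]_R\leq CE^{1/a}$.

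\emph{Short displacements.} For a multi-index $\gamma\neq0$, let $\zeta_\gamma$ be
the first marginal of the signed measure $(R(z-y))^\gamma\mu_2$. Expanding the
exponential, we have
\begin{equation}\label{E:taylor}
\int\big(e^{-iR\langle u,z\rangle}-e^{-iR\langle u,y\rangle}\big)\,d\mu_2
=\sum_{\gamma\neq0}\frac{(-iu)^\gamma}{\gamma!}\,\widehat{\zeta_\gamma}(Ru).
\end{equation}
On $\{Rt\leq1\}$, $|(R(z-y))^\gamma|\leq Rt$ and $(Rt)^a\leq(Rt)^r$. Also,
$\alpha(J)^{a-1}\leq R^{-d(a-1)}=R^{-r}$. H\"older's inequality yields
\[
|\zeta_\gamma|(J)^a\leq\alpha(J)^{a-1}\int_{\{y\in J\}}(Rt)^a\,d\mu_2
\leq\int_{\{y\in J\}}t^r\,d\mu .
\]
By Lemma \ref{L:ST}, $[\zeta_\gamma]_R\leq CE^{1/a}$ for all $\gamma\neq0$. As
$|u^\gamma|\leq1$ and $\sum_\gamma1/\gamma!=e^d$, the $L^2(du)$ norm of
\eqref{E:taylor} is at most $Ce^dE^{1/a}$. Together, the two parts give
\eqref{E:goal}.
\end{proof}

\subsection{Singular Measures}

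Data supported on submanifolds have no density. For such data we assume instead
that, for some $s\in(0,d]$ and $\ell>0$,
\begin{equation}\label{E:growth}
\alpha(B(y,\delta))\leq(\delta/\ell)^s\qquad
\text{for all }y\in\R^d,\ \delta>0 .
\end{equation}
This holds, for example, if $\alpha$ has bounded density on a finite union of
compact $s$-dimensional submanifolds, which are allowed to intersect.

\begin{theorem}[Stability at Singular Measures]\label{T:singular}
Suppose that either $s>2$ and $d\geq5$, or $s\leq2$ and $d>2s+1$. Let
$p\in[1,\infty]$ and
\[
\theta=\min\Big\{1,\ \frac{ps}{p+s},\ \frac s2\Big\}.
\]
There is a constant $C$, depending only on $s$, such that
\[
\|\Sigma_\alpha-\Sigma_\beta\|_2\leq
C\,\|Q\|_2\,\big(W_p(\alpha,\beta)/\ell\big)^\theta
\]
for every kernel with $\|Q\|_2<\infty$, every $\alpha\in\cP$ satisfying
\eqref{E:growth} and every $\beta\in\cP$.
\end{theorem}

We estimate $[\alpha-\beta]_R^2$ as an energy integral, a method that is classical
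for a single measure satisfying \eqref{E:growth} (cf.\ \cite{Mat}). For $n\geq2$,
let $\Omega_n(v)=\int_{\Sph^{n-1}}\cos(vu_1)\,du$. Then
\begin{equation}\label{E:energy}
[\zeta]_R^2=\iint\Omega_d(R|y-y'|)\,\zeta(dy)\,\zeta(dy').
\end{equation}
Following Schoenberg \cite{Sch}, for $2\leq n\leq d$ we write
\begin{equation}\label{E:mixture}
\Omega_d(v)=\mathbb E\,\Omega_n(Tv),
\end{equation}
where $T$ is the length of the projection to $\R^n$ of a uniform point of
$\Sph^{d-1}$. This holds because the projection has a rotation invariant law.

\begin{lemma}\label{L:difference}
Let $n\geq2$, $b=(n-1)/2$, $R>0$ and $k(x)=\Omega_n(R|x|)$ for $x\in\R^d$. Given
$y,z,y',z'\in\R^d$, put $t=|z-y|$, $t'=|z'-y'|$ and
\[
\Delta=k(y-y')-k(z-y')-k(y-z')+k(z-z').
\]
If $|y-y'|>4\max\{t,t'\}$, then, with $C$ depending only on $n$,
\[
|\Delta|\leq C\,(1+R|y-y'|)^{-b}\min\{1,Rt\}\min\{1,Rt'\}.
\]
\end{lemma}

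\begin{proof}
We use two standard facts about Bessel functions:
$|\Omega_n(v)|\leq C(1+v)^{-(n-1)/2}$ for $v\geq0$, and
$\Omega_n'(v)=-v\,\Omega_{n+2}(v)/n$. They show that $\Omega_n(v)$,
$\Omega_n'(v)$, $\Omega_n'(v)/v$ and $\Omega_n''(v)$ are all $O((1+v)^{-b})$. The
eigenvalues of the Hessian of $k$ are $R^2\Omega_n''(v)$ and $R^2\Omega_n'(v)/v$,
with $v=R|x|$. So, for $j=0,1,2$, the $j$th derivative of $k$ has operator norm at
most $CR^j(1+R|x|)^{-b}$.

The parallelogram spanned by the four arguments of $k$ stays at distance at least
$|y-y'|/2$ from the origin. We may bound $\Delta$ term by term, integrate the
gradient along either pair of parallel sides, or integrate the Hessian over the
parallelogram. This gives $C(1+R|y-y'|)^{-b}$ times $1$, $Rt$, $Rt'$ or $R^2tt'$,
respectively. The least of these is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:singular}]
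Again we bound $D(\alpha,\beta)$. We may assume that $\ell=1$ and that
$W=W_p(\alpha,\beta)$ is positive and finite. Define $r$ and $\tau$ by
$1/r=1/\theta-1/s$ and $\tau^{r+s}=W^r$, so that $\tau^s=W^\theta$. The bounds on
$\theta$ give $r\leq p$ and $r\leq s$. If $s>2$, they also give
$r\leq s':=s/(s-1)$.

Let $\mu$ be an optimal coupling, $t=|z-y|$, and $\mu'$ the restriction of $\mu$
to $\{t\leq\tau\}$. Since $\int t^r\,d\mu\leq\tau^{r+s}$,
\begin{equation}\label{E:moments}
\mu\{t>\tau\}\leq\tau^s,\qquad
\int t^{c}\,d\mu'\leq\tau^{c+s}\quad\text{for all }c\geq r .
\end{equation}
Let $\zeta$ be the difference of the marginals of $\mu'$. Then
$[\alpha-\beta]_R\leq[\zeta]_R+2\tau^s$, and it remains to show that
$[\zeta]_R^2\leq C\tau^{2s}$.

Take $n=5$ if $s>2$, and $n=\lfloor2s\rfloor+2$ if $s\leq2$. In both cases
$2\leq n\leq d$. By \eqref{E:energy} and \eqref{E:mixture}, it suffices to prove,
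for every $R>0$ and with $\Delta$ as in Lemma \ref{L:difference}, that
\begin{equation}\label{E:goal2}
\iint|\Delta|\,\mu'(dy\times dz)\,\mu'(dy'\times dz')\leq C\tau^{2s}.
\end{equation}
We always have $|\Delta|\leq4$. By symmetry, \eqref{E:growth} and
\eqref{E:moments}, the set where $|y-y'|\leq4\max\{t,t'\}$ has measure at most
\[
2\int\alpha(B(y,4t))\,d\mu'\leq2\cdot4^s\tau^{2s}.
\]
Off this set, Lemma \ref{L:difference} applies.

Suppose $s\leq2$. Then $b>s$, and summing \eqref{E:growth} over dyadic annuli
gives
\[
\int(1+R|y-y'|)^{-b}\,\alpha(dy')\leq CR^{-s}\qquad\text{for all }y .
\]
Moreover, $2\min\{1,Rt\}\min\{1,Rt'\}\leq(Rt)^s+(Rt')^s$. The rest of the
integral in \eqref{E:goal2} is thus at most $C\int t^s\,d\mu'\leq C\tau^{2s}$.

Suppose $s>2$. Then $b=2$, and the lemma gives $|\Delta|\leq Ctt'|y-y'|^{-2}$. We
use the weak-type Young inequality \cite[Theorem 6.36]{Fol}. It states that an
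integral operator whose kernel has weak $L^{q_0}$ quasinorm at most $1$ in each
variable, uniformly in the other, maps $L^{p_0}$ to $L^{p_1}$ whenever
$1<p_0<p_1<\infty$ and $1/p_0+1/q_0=1+1/p_1$, with a bound depending only on the
exponents. By \eqref{E:growth}, it applies to the kernel $|y-y'|^{-2}$ on
$(\R^d,\alpha)$, with $q_0=s/2$, $p_0=s'$ and $p_1=s$. Let $h(y)$ be the
conditional expectation of $t\,\mathbf 1_{\{t\leq\tau\}}$ given $y$, under $\mu$.
By Jensen's inequality and \eqref{E:moments}, the rest of the integral is at most
\[
C\iint\frac{h(y)h(y')}{|y-y'|^2}\,\alpha(dy)\,\alpha(dy')
\leq C\|h\|_{L^{s'}(\alpha)}^2\leq C\tau^{2(s'+s)/s'}=C\tau^{2s}.
\]
This proves \eqref{E:goal2}. None of the constants depends on $d$ or $p$.
\end{proof}

\subsection{Optimality of the Exponents}

\begin{proposition}\label{P:sharp}
For all admissible $d$, $s$ and $p$, the inequalities of Theorems
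\ref{T:density} and \ref{T:singular} become false if $\theta$ is replaced by a
larger exponent. This remains so if $C$ may depend on $d$, $s$ and $p$, and only
functions $f$ of bounded support are allowed.
\end{proposition}

\begin{proof}
By Lemma \ref{L:reduce}, an inequality with exponent $\theta'$ implies
$D(\alpha,\beta)\leq CW_p(\alpha,\beta)^{\theta'}$ for fixed $\lambda$ or $\ell$.
We test this on four perturbations, with $s=d$ in the case of Theorem
\ref{T:density}.

For the first three, let $\alpha$ be compactly supported, with
$\alpha(B(y,\delta))$ comparable to $\delta^s$ for $y$ in its support and
$\delta\leq1$. One may take the uniform measure on a cube if $s=d$, and the
natural measure on a self-similar Cantor set of dimension $s$ otherwise. Since
$\alpha$ has no atoms and $\Omega_d$ vanishes at infinity, letting $R\to\infty$ in
\eqref{E:energy} gives, as in Wiener's lemma,
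\begin{equation}\label{E:atoms}
D(\alpha,\beta)^2\geq\sum_z\beta(\{z\})^2 .
\end{equation}

(i) Let $\beta$ be the translate of $\alpha$ by $\delta e_1$. Fix $R$ so small that
$|\widehat\alpha|\geq1/2$ on the sphere of radius $R$. For small $\delta$, we have
$[\alpha-\beta]_R\geq c\delta$ and $W_p\leq\delta$. Hence $\theta'\leq1$.

(ii) Move the mass in a ball of radius $\delta$, centered on the support, to its
center. Then $W_p\leq C\delta^{1+s/p}$, while $D\geq c\delta^s$ by
\eqref{E:atoms}. Hence $\theta'\leq ps/(p+s)$.

(iii) Move each point to a nearest point of a maximal $\delta$-separated subset of
the support. Then $W_p\leq\delta$, and $\beta$ has at most $C\delta^{-s}$ atoms. By
\eqref{E:atoms} and the Cauchy--Schwarz inequality, $D\geq c\delta^{s/2}$. Hence
$\theta'\leq s/2$.

(iv) The remaining exponent in Theorem \ref{T:density} comes from a version of
Knapp's example. For a large integer $N$, let $w=(2\pi N)^{-1/(2d)}$ and
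$R=w^{-(d+1)}$. Let $\alpha$ be uniform on
\[
[0,w]^{d-1}\times\bigcup_{j=0}^{N-1}
\Big[\frac{2\pi j}R,\frac{2\pi j+1/4}R\Big].
\]
This set has volume $1/(8\pi)$, so $\alpha\in\cP^{8\pi}$. Consider the cap of unit
vectors $u=(u',u_d)$ with $u_d>0$ and $|u'|\leq w^d/(4\sqrt d)$. For $u$ in the cap
and $y=(y',y_d)$ in the support,
\[
R|\langle u',y'\rangle|\leq\tfrac14,\qquad
Ry_d(1-u_d)\leq w^{-2d}|u'|^2\leq\tfrac1{16}.
\]
Thus $R\langle u,y\rangle$ is within $1$ of $2\pi\mathbb Z$, and
$|\widehat\alpha(Ru)|\geq\cos1$. Let $\beta$ be the translate of $\alpha$ by
$(\pi/R)e_d$. Then $\widehat\beta(Ru)=e^{-i\pi u_d}\widehat\alpha(Ru)$, and
$|1-e^{-i\pi u_d}|\geq1$ on the cap. The cap has measure at least $cw^{d(d-1)}$,
so
\[
D(\alpha,\beta)\geq cR^{-\frac{d(d-1)}{2(d+1)}},\qquad
W_p(\alpha,\beta)\leq\pi/R .
\]
Hence $\theta'\leq d(d-1)/(2(d+1))$.
\end{proof}

\begin{remark}
Theorem \ref{T:density} has no analogue for $d=1$. If $\alpha$ is uniform on
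$[0,1]$ and $\beta$ is uniform on $\{1/N,\dots,N/N\}$, then
$W_\infty(\alpha,\beta)\leq1/N$, but $[\alpha-\beta]_{2\pi N}=1$.
\end{remark}

\section{Concluding Remarks}\label{S:end}

We have determined how much regularity a kernel needs for its covariance fields
to be Lipschitz stable. At measures of bounded density, the uniform norm and the
distance $W_p$ require one derivative in $L^q+L^\infty$, with bounded variation
in place of $L^1$. In the $L^2$ norm, no derivative is required once $d\geq4$ and
$p\geq d/(d-1)$.

All of our lower bounds use only the trace. The results therefore also hold for
the multiscale Fr\'echet function $\tr\Sigma_\alpha$ of \cite{DMM}, for which the
term $2A\eta$ in Theorem \ref{T:general} can be dropped. The proofs in Section
\ref{S:rough} bound $D(\alpha,\beta)$, so by Bochner's theorem they also bound the
maximum mean discrepancy of any continuous, radial, positive definite function
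$k$, with $\sqrt{k(0)}$ in place of $\|Q\|_2$.

We have not determined the optimal $L^2$ exponent for singular measures when
$(d,s)$ lies outside the range of Theorem \ref{T:singular}. Surfaces in $\R^3$
are one such case. Condition \eqref{E:growth} persists when $s$ is lowered, so the
theorem still gives a positive exponent for every $d\geq2$ and $s>0$, but we do
not claim that this exponent is the best one.

\end{document}
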